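# On minimizing the spectral radius under inequality constraints: a sharp threshold for the multiplier rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing the spectral radius of a real affine matrix function over a closed convex set with nonempty interior. Suppose that the eigenvalues of maximum modulus at a feasible point are nonzero and nondefective, and satisfy the rank condition of Overton and Womersley. We determine how many active constraints their optimality condition can accommodate by means of Lagrange multipliers. Assign the number $t(t-1)/2$ to a real active eigenvalue of multiplicity $t\ge2$, and $t^2-2$ to a nonreal one. If the normal cone has dimension less than each of these numbers, the multiplier rule is necessary and sufficient for first-order optimality. For every pattern of multiplicities containing a multiple eigenvalue, the rule can fail at a global minimizer when the dimension equals the least of them. For one real active eigenvalue, the same threshold is a boundary of computational complexity: with exactly $t(t-1)/2$ sign constraints, verifying optimality is strongly coNP-hard. The main tool is a sharp real counterpart, for real spectra, of the eigenvalue completion theorem of Helton, Rosenthal, and Wang.

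**Key words.** spectral radius, nonsmooth optimization, Lagrange multipliers, eigenvalue completion, NP-hardness

**AMS subject classifications.** 15A18, 49J52, 90C26, 90C60, 93B55

## 1. Introduction.

Let
$$A(x)=A_0+\sum_{l=1}^m \xi_lA_l,\qquad x=(\xi_1,\dots,\xi_m)^T\in\mathbb R^m,$$
where the $A_l$ are real square matrices, and let $\rho(x)$ be the spectral radius of $A(x)$. An eigenvalue is *active* if its modulus is $\rho(x)$.

Overton and Womersley (1988) characterized the unconstrained first-order local minimizers of $\rho$ at which the active eigenvalues are nondefective and a rank condition holds. Their answer is that certain dual matrices must be scalar. Equivalently, one may test optimality after replacing each active multiple eigenvalue by the mean of the eigenvalues into which it splits, which is a smooth function. They suggested that standard Lagrange multiplier techniques should extend this result to constrained problems. We ask how far that is true.

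The extension is routine if the rank condition still holds after the active constraints are imposed as equations. But that hypothesis fails whenever a constraint is active and $m$ has the least value allowed by the rank condition. We therefore keep the rank condition as it stands, and require only that the feasible set be convex with nonempty interior. A single bound can then cause trouble.

*Example* 1.1. Impose $\xi_3\ge0$ on
$$A(x)=\left(1+\tfrac14\xi_1+2\xi_3\right)I+\begin{bmatrix}\xi_1&\xi_2+\xi_3\\ \xi_2-\xi_3&-\xi_1\end{bmatrix}.$$
With $r^2=\xi_1^2+\xi_2^2$, the eigenvalues are $1+\frac14\xi_1+2\xi_3\pm\sqrt{r^2-\xi_3^2}$. Hence $\rho(x)\ge1+\frac34r+\xi_3$ for feasible $x$, and the origin is the unique minimizer. The rank condition holds, since $I,A_1,A_2,A_3$ are independent. Yet the mean eigenvalue has gradient $(\frac14,0,2)^T$, which is not a multiple of the constraint gradient.

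This example is misleading for higher multiplicities. Let $k$ be the dimension of the normal cone; for a polyhedron this is the rank of the active constraints. Suppose there is one active eigenvalue, real, nonzero, and nondefective of multiplicity $t\ge2$, and that the rank condition holds. We prove the following.

* If $k<t(t-1)/2$, the multiplier rule is necessary and sufficient for first-order optimality.
* If $k=t(t-1)/2$, it can fail at a global minimizer, for every $t$.
* If $k=t(t-1)/2$ and $t$ is part of the input, verifying optimality is strongly coNP-hard. Thus, unless $\mathrm{NP}=\mathrm{coNP}$, no other necessary and sufficient condition can supply certificates checkable in polynomial time.

For a nonreal eigenvalue, the first two statements hold with $t^2-2$ in place of $t(t-1)/2$. For several active eigenvalues they hold with the least of the individual thresholds.

In the symmetric case $\rho$ is convex (see Overton (1988)), and the appropriate multiplier rule holds for any number of constraints. For nonsymmetric matrices, the variational theory of the spectral abscissa was developed by Burke and Overton (2001), Burke, Lewis, and Overton (2001), and Grundel and Overton (2014). The abscissa is not subdifferentially regular at a derogatory active eigenvalue, so the general calculus leaves a gap between necessary and sufficient conditions there. We know of no earlier result that closes this gap in terms of the number of constraints.

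Our positive result rests on eigenvalue completion. Helton, Rosenthal, and Wang (1997) proved that a *complex* subspace of $n\times n$ matrices assigns almost every spectrum to a generic matrix exactly when it has dimension at least $n$ and is not traceless. Real results are known for special subspaces, notably those of output feedback (Kimura (1975), Wang (1992)). We show that for arbitrary real subspaces that are not traceless, and for real spectra, the dimension that always suffices is $n(n+1)/2$.

Stabilization with bounded parameters was proved NP-hard by Blondel and Tsitsiklis (1997). Unconstrained output feedback was recently settled by Löfberg (2026), Ahmadi et al. (2026), and Barkai and Shames (2026), and Liu (2026) proved completeness for the existential theory of the reals. Those results impose no rank condition of the present kind. Our instances satisfy the rank condition, and become trivial to decide if any one constraint is deleted.

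Section 2 treats eigenvalue completion, and § 3 derives the multiplier rule from it. Section 4 gives the counterexamples and § 5 the hardness theorem. Section 6 lists what is left open.

## 2. The dimension of stabilizing subspaces.

Write $\alpha(X)$ for the largest real part of an eigenvalue of $X$, and call $X$ *stable* if $\alpha(X)<0$. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $V=\mathbb F^n$. For $w\in V$ and $\varphi\in V^*$, the operator $z\mapsto\varphi(z)w$ is denoted by $w\otimes\varphi$. Dimensions are real unless stated otherwise.

Let $L$ be a real subspace of $\mathbb F^{n\times n}$ on which $\operatorname{Re}\operatorname{tr}$ vanishes. We call $L$ *stabilizing* if every open set $O$ with $O+L=O$ that contains a matrix with $\operatorname{Re}\operatorname{tr}<0$ also contains a stable matrix. For $n=1$ this always holds.

We place one eigenvalue at a time. Fix an open set $O$ with $O+L=O$, a matrix $X_0\in O$, and a real number $\mu$. Define
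$$\Omega=\{v\ne0\mid Xv=\mu v\text{ for some }X\in O\text{ with }\operatorname{Re}\operatorname{tr}X=\operatorname{Re}\operatorname{tr}X_0\}.$$

**LEMMA 2.1.** *The set $\Omega$ is open. It is nonempty if $\dim L>n(n-1)/2$ for $\mathbb F=\mathbb R$, or if $\dim L>n^2$ for $\mathbb F=\mathbb C$.*

*Proof.* Openness follows by applying similarities close to the identity. Suppose $X_0-\mu I$ is invertible, since otherwise we are done. By counting dimensions, there is $B\in L$ such that $S=(X_0-\mu I)^{-1}B$ is nonzero and Hermitian. If $s\neq0$ is an eigenvalue of $S$, then $s$ is real and $X_0-B/s-\mu I$ is singular. □

This dimension count is familiar from the study of spaces of nonsingular matrices; see de Seguins Pazzis (2013) for that subject.

Put $J=\{0\}$ if $\mathbb F=\mathbb R$ and $J=i\mathbb R$ if $\mathbb F=\mathbb C$. For $v\in\Omega$, let a prime denote passage to $V/\mathbb Fv$, and define
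$$O'=\{X'\mid X\in O,\ Xv\in(\mu+J)v\},\qquad L'=\{B'\mid B\in L,\ Bv\in Jv\},$$
$$\Phi(v)=\{\varphi\in V^*\mid v\otimes\varphi\in L\}.$$
Then $O'$ is open, $O'+L'=O'$, and $\operatorname{Re}\operatorname{tr}$ vanishes on $L'$. Also, $O'$ contains an operator with $\operatorname{Re}\operatorname{tr}$ equal to $\operatorname{Re}\operatorname{tr}X_0-\mu$. An operator with $B'=0$ has the form $v\otimes\varphi$, so
$$\dim L'\ge\dim L-\dim\Phi(v)-\begin{cases}n,&\mathbb F=\mathbb R,\\2n-1,&\mathbb F=\mathbb C.\end{cases}\tag{2.1}$$

The space $\Phi(v)$ is the kernel of a real linear system whose coefficients are linear in the real coordinates of $v$. When $\Omega\neq\emptyset$, choose a ball $\Omega_0\subset\Omega$ on which this system has constant rank and a fixed minor of that order does not vanish. By Cramer's rule, $\Phi(v)$ has a basis on $\Omega_0$ that is smooth and rational in those coordinates.

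The next lemma shows that a loss of dimension in (2.1) can itself be useful.

**LEMMA 2.2.** *Let $v\in\Omega_0$ and $0\ne\varphi\in\Phi(v)$, with $\varphi(v)=0$. Then $L'$ contains $w'\otimes\varphi'$ whenever $\varphi'(w')=0$.*

*Proof.* Extend $\varphi$ to a smooth section of $\Phi$ and differentiate $v\otimes\varphi$ in a direction $w\in\ker\varphi$. This gives $B=w\otimes\varphi+v\otimes\psi\in L$ for some $\psi$. We have $Bv=\psi(v)v$ and $\operatorname{Re}\psi(v)=\operatorname{Re}\operatorname{tr}B=0$. Thus $B'=w'\otimes\varphi'$ belongs to $L'$. □

**THEOREM 2.3.** *Let $L$ be a space of real traceless $n\times n$ matrices with $\dim L\ge n(n+1)/2-1$, and let $O=O+L$ be open. If $\mu_1,\dots,\mu_n$ are real and their sum is the trace of some $X_0\in O$, then $O$ contains a matrix with eigenvalues $\mu_1,\dots,\mu_n$. In particular, $L$ is stabilizing.*

*Proof.* We use induction, the case $n=1$ being trivial. For $n\ge2$, Lemma 2.1 applies with $\mu=\mu_1$. Choose $v\in\Omega_0$. It suffices to find an operator in $O'$ with eigenvalues $\mu_2,\dots,\mu_n$.

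If $\Phi(v)=0$, then (2.1) gives $\dim L'\ge n(n-1)/2-1$, and the induction hypothesis applies.

Otherwise take $0\ne\varphi\in\Phi(v)$. Since $L$ is traceless, $\varphi(v)=0$. Choose $X'\in O'$ with trace $\mu_2+\dots+\mu_n$ such that the pair $(\varphi',X')$ is observable. This is possible because observability is a generic property unaffected by scalar shifts. By the pole placement theorem (Wonham (1967)), there is $w'$ such that $X'+w'\otimes\varphi'$ has eigenvalues $\mu_2,\dots,\mu_n$. Comparing traces gives $\varphi'(w')=0$. By Lemma 2.2, this operator lies in $O'$. □

**COROLLARY 2.4.** *Let $M$ be a space of real $n\times n$ matrices, not all traceless, with $\dim M\ge n(n+1)/2$. Fix real $\mu_1,\dots,\mu_n$. For all $A$ outside a proper algebraic set, $A+M$ contains a matrix with these eigenvalues.*

*Proof.* Apply Theorem 2.3 to the subspace of traceless matrices in $M$, with $O$ the sum of $M$ and an arbitrary open ball. The set of such $A$ is therefore dense. It is semialgebraic, so its complement lies in a proper algebraic set. □

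A nonreal eigenvalue leads to real subspaces of complex matrices, which need more work. We first identify two kinds of stabilizing subspace.

**LEMMA 2.5.** *Let $\mathbb F=\mathbb C$. If $L$ contains a complex subspace $M$ of traceless matrices of complex dimension at least $n-1$, then $L$ is stabilizing.*

*Proof.* The theorem of Helton, Rosenthal, and Wang (1997) states that if a complex subspace $\mathcal L$ has complex dimension at least $n$ and is not traceless, then, for generic $A$, the characteristic polynomials of $A+\mathcal L$ are dense among monic polynomials of degree $n$.

Take $\mathcal L=M+\mathbb CI$, and choose such an $A\in O$ with $\operatorname{Re}\operatorname{tr}A<0$. For any $\eta>0$ there are $B\in M$ and $c\in\mathbb C$ such that the eigenvalues of $A+B+cI$ have modulus less than $\eta$. The eigenvalues of $A+B$ are then within $2\eta$ of $(\operatorname{tr}A)/n$. □

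**LEMMA 2.6.** *Let $\mathbb F=\mathbb C$, let $H\ne0$ be Hermitian, and put $\mathfrak u=\{WH\mid W^*=-W\}$. If $\mathfrak u\subset L$ and $\dim L>n^2$, then $L$ is stabilizing.*

*Proof.* Suppose $H$ has rank $r<n$. In a suitable orthonormal basis $H=\operatorname{diag}(H_1,0)$, and $\mathfrak u$ contains every matrix $\left[\begin{smallmatrix}0&0\\Z&0\end{smallmatrix}\right]$. Since $r(n-r)\ge n-1$, Lemma 2.5 applies.

Now let $H$ be invertible. Then $\mathbb C^{n\times n}=\mathfrak u\oplus i\mathfrak u$, and $i\mathfrak u$ consists of the operators self-adjoint for the form $H$. These operators, and products of two of them, have real trace. Since $\dim\mathfrak u=n^2$, there is a nonzero $B_0\in L\cap i\mathfrak u$, necessarily traceless. Given $X_0\in O$ with $\operatorname{Re}\operatorname{tr}X_0=n\mu<0$, subtract its component in $\mathfrak u$. This gives $\mu I+Y\in O$, where $Y\in i\mathfrak u$ is traceless.

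Consider $H$-orthogonal splittings $V=V_+\oplus V_-$, with $H$ positive on $V_+$ and negative on $V_-$. Let $\Pi$ be the associated projector onto $V_+$. We claim that
$$\operatorname{tr}\Pi(Y+sB_0)=0$$
for some splitting and some real $s$. If $H$ is definite, take $s=0$. Otherwise the traceless parts of these projectors span a nonzero subspace invariant under the unitary group of $H$. Because $\mathfrak{su}(p,q)$ is simple, they span all traceless elements of $i\mathfrak u$. The trace form is nondegenerate there, so $\operatorname{tr}\Pi B_0\ne0$ for some $\Pi$. This proves the claim.

The compressions of $Y+sB_0$ to $V_+$ and $V_-$ are now traceless and self-adjoint for definite forms. Each has zero diagonal in some orthonormal basis: diagonalize it and apply the discrete Fourier transform. In the combined basis the form $H$ is diagonal with entries $\pm1$. Hence $\mathfrak u$ contains a matrix with zero diagonal and any prescribed strictly lower triangle. It follows that $O$ contains an operator that is triangular with all diagonal entries equal to $\mu$. □

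**THEOREM 2.7.** *Let $L$ be a real subspace of $\mathbb C^{n\times n}$, $n\ge2$, on which $\operatorname{Re}\operatorname{tr}$ vanishes. If $iI\in L$ and $\dim L\ge n^2+1$, then $L$ is stabilizing.*

*Proof.* Let $X_0\in O$ have $\operatorname{Re}\operatorname{tr}X_0=n\mu<0$. Lemma 2.1 applies. It suffices to show that $L'$ is stabilizing for one $v\in\Omega_0$, or else to show directly that $L$ is stabilizing. For $n=2$ the first alternative is automatic, so we take $n\ge3$ and use induction.

If $\Phi(v)=0$, then $iI\in L'$ and (2.1) gives $\dim L'\ge(n-1)^2+1$. If some $\Phi(v)$ contains a nonzero $\varphi$ with $\varphi(v)=0$, then Lemmas 2.2 and 2.5 show that $L'$ is stabilizing.

In the remaining case, $\varphi\mapsto\varphi(v)$ is an isomorphism from $\Phi(v)$ onto $i\mathbb R$ for all $v\in\Omega_0$. Thus
$$\Phi(v)=\mathbb R\,i\varphi_v,\qquad\varphi_v(v)=1,$$
where $\varphi_v$ is smooth and rational in $(v,\bar v)$. By uniqueness, $\varphi_{cv}=\varphi_v/c$ for $c$ near $1$. Using the Wirtinger derivative, define
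$$a_v(w)=\partial_c\,\varphi_{v+cw}\big|_{c=0}\in V^*.$$
This is complex linear in $w$, and
$$a_v(v)=-\varphi_v,\qquad a_v(w)(v)=-\varphi_v(w).\tag{2.2}$$
There are two possibilities.

(A) *For some $v$ and some $w_0\in\ker\varphi_v$, we have $a_v(w_0)\ne0$.*

For $w\in\ker\varphi_v$, the function $c\mapsto i(v+cw)\otimes\varphi_{v+cw}$ takes values in $L$. Applying the real differential operator $\partial_c^2+\partial_{\bar c}^2$ at $c=0$ gives
$$2i\,w\otimes a_v(w)+v\otimes\chi\in L$$
for some $\chi$. Replacing $w$ by $\zeta w$ multiplies the first term by $\zeta^2$. Let $M$ be the complex span of the operators $w\otimes a_v(w)$, $w\in\ker\varphi_v$. Then each $Z\in M$ satisfies $Z+v\otimes\chi\in L$ for some $\chi$.

By (2.2), $Zv=0$, and the range of $Z$ lies in $\ker\varphi_v$. So $Z\mapsto Z'$ is injective on $M$ and preserves traces. If $\operatorname{tr}Z=0$, then $\operatorname{Re}\chi(v)=0$, and therefore $Z'\in L'$.

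By polarization, $M$ contains $w\otimes a_v(w_0)+w_0\otimes a_v(w)$ for every $w\in\ker\varphi_v$. This expression can vanish only if $w=cw_0$, in which case it equals $2c\,w_0\otimes a_v(w_0)$. It is therefore injective in $w$, and $M$ has complex dimension at least $n-1$. Hence $L'$ contains a traceless complex subspace of complex dimension at least $n-2$, and Lemma 2.5 applies to $L'$.

(B) *For all $v\in\Omega_0$, the map $a_v$ vanishes on $\ker\varphi_v$.*

By (2.2), $a_v(w)$ is always a multiple of $\varphi_v$. The ratios of the coordinates of $\varphi_v$ thus have zero holomorphic derivative, so they are rational functions of $\bar v$ alone. On a smaller ball we may write
$$\varphi_v=\frac{\psi(\bar v)}{\psi(\bar v)v},$$
where $\psi(y)$ is a row of polynomials with no common factor. The polynomial $h(v,y)=\psi(y)v$ is then irreducible.

For any polynomial $q(v,y)$, put $q^*(v,y)=\overline{q(\bar y,\bar v)}$. Let $U$ annihilate $L$ under the pairing $\operatorname{Re}\operatorname{tr}(UB)$, and put $h_U(v,y)=\psi(y)Uv$. Since $iv\otimes\varphi_v\in L$, the number $\varphi_v(Uv)$ is real. Consequently
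$$h_Uh^*=h_U^*h.$$
This holds for $y=\bar v$ with $v$ in a ball, and hence as a polynomial identity.

Suppose $h$ does not divide $h^*$. Then it divides every $h_U$. Comparing degrees in $v$, we see that $\psi(y)U$ is a scalar multiple of $\psi(y)$. Fix $v$. For $w\in\ker\varphi_v$, we get $\operatorname{tr}\big(U(w\otimes\varphi_v)\big)=\varphi_v(Uw)=0$ for all such $U$. Hence $w\otimes\varphi_v\in L$, and Lemma 2.5 applies to $L$.

Suppose instead that $h$ divides $h^*$. Both are irreducible, so after multiplying $\psi$ by a constant we have $h=h^*$. Thus $h$ is linear in each of $v$ and $y$, and $\psi(\bar v)=v^*H$ for a nonzero Hermitian $H$. It follows that $ivv^*H\in L$ for all $v$ in an open set. These $vv^*$ span the Hermitian matrices, so Lemma 2.6 applies to $L$. □

## 3. Optimality conditions in the case of few active constraints.

Let $\mathcal K\subset\mathbb R^m$ be closed and convex with nonempty interior, and let $x_0\in\mathcal K$. Denote the tangent and normal cones at $x_0$ by $T$ and $N$, and put
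$$k=\dim\operatorname{span}N.$$
Let $f=\rho^2/2$. We call $x_0$ a *first-order local minimizer* if $f'(x_0;d)\ge0$ for all $d\in T$.

Assume that $\rho(x_0)>0$ and that all active eigenvalues of $A(x_0)$ are nondefective. List the distinct ones with nonnegative imaginary part as $\lambda_1,\dots,\lambda_p$, with multiplicities $t_j$. Let $\mathbb F_j$ be $\mathbb R$ or $\mathbb C$ according as $\lambda_j$ is real or not. Choose right and left eigenvector matrices $Q_j,P_j$ over $\mathbb F_j$ with $P_j^TQ_j=I$, and set
$$C_j(d)=\bar\lambda_jP_j^T\Big(\sum_{l=1}^m d_lA_l\Big)Q_j,\qquad g_j^Td=\frac{1}{t_j}\operatorname{Re}\operatorname{tr}C_j(d).$$
Lemma 3.4 of Overton and Womersley (1988) states that
$$f'(x_0;d)=\max_j\alpha(C_j(d)).\tag{3.1}$$

Their rank condition, which is full row rank of their system (5.7)–(5.9), says:

**(R)** The real linear map
$$\Gamma(d,\delta,\varepsilon)=\big(C_j(d)+(\delta+i\varepsilon_j)I\big)_{j=1}^p$$
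is onto $\prod_j\mathbb F_j^{t_j\times t_j}$. Here $\delta$ is real, and $\varepsilon$ ranges over the space $\mathcal E$ of real vectors with $\varepsilon_j=0$ for real $\lambda_j$.

The multiplier rule is
$$0\in\operatorname{conv}\{g_1,\dots,g_p\}+N.\tag{3.2}$$
For $N=\{0\}$ this is their condition that the dual matrices be $U_j=\kappa_jI$, $\kappa_j\ge0$, and $V_j=0$. For a polyhedral cone $N$ it is a linear feasibility problem. Finally, define
$$\tau=\min_j\tau_j,\qquad\tau_j=\begin{cases}\infty,&t_j=1,\\t_j(t_j-1)/2,&t_j\ge2,\ \lambda_j\text{ real},\\t_j^2-2,&t_j\ge2,\ \lambda_j\text{ nonreal}.\end{cases}$$

**THEOREM 3.1.** *Under the assumptions above, suppose that* (R) *holds and $k<\tau$. Then $x_0$ is a first-order local minimizer if and only if* (3.2) *holds. If* (3.2) *fails, there is a descent direction pointing into the interior of $\mathcal K$.*

*Proof.* Suppose $\sum_j\theta_jg_j+\nu=0$, with convex weights $\theta_j$ and $\nu\in N$. Since $\alpha(C_j(d))\ge g_j^Td$, formula (3.1) gives $f'(x_0;d)\ge-\nu^Td\ge0$ on $T$.

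Now suppose that (3.2) fails. Separating the origin from its closed convex right-hand side gives $d\in T$ with $g_j^Td<0$ for every $j$. We may take $d$ in $D=\operatorname{int}T$, which is dense in $T$. Define
$$O=\Gamma\big(D\times(0,\infty)\times\mathcal E\big),\qquad\Lambda=\Gamma\big(N^\perp\times\{0\}\times\mathcal E\big).$$
By (R), $O$ is open and $\Lambda$ has codimension at most $k+1$. Also $O+\Lambda=O$, because $D+N^\perp=D$. Taking $\delta$ small shows that $O$ contains a tuple whose components all have $\operatorname{Re}\operatorname{tr}<0$.

Let $L_j$ consist of the matrices $B$ with $\operatorname{Re}\operatorname{tr}B=0$ for which $(0,\dots,B,\dots,0)\in\Lambda$, with $B$ in position $j$. Its codimension in $\mathbb F_j^{t_j\times t_j}$ is at most $k+2\le\tau_j+1$.

* If $\lambda_j$ is real and multiple, then $\dim L_j\ge t_j(t_j+1)/2-1$.
* If $\lambda_j$ is nonreal and multiple, then $\dim L_j\ge t_j^2+1$ and $iI\in L_j$.

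By Theorems 2.3 and 2.7, and trivially for $t_j=1$, every $L_j$ is stabilizing.

Hold all components but the $j$th fixed. The resulting slice of $O$ is open and invariant under $L_j$, so that component can be replaced by a stable matrix. Doing this for $j=1,\dots,p$ in turn gives a tuple of stable matrices in $O$. Thus some $d\in D$ and $\delta>0$ satisfy $\alpha(C_j(d))<-\delta$ for all $j$. By (3.1), $d$ is the required direction. □

*Remark.* The proof uses only $\operatorname{codim}\Lambda\le\tau$. It therefore also covers, for any $k$, the routine case in which (R) holds with $d$ restricted to $N^\perp$. For $k=0$ it recovers Theorems 4.3 and 5.1 of Overton and Womersley.

*Remark.* Suppose $p=1$ and $\lambda_1$ is real. When (3.2) fails and $k<\tau$, Theorem 2.3 gives a feasible descent direction along which $\lambda_1$ splits into distinct real eigenvalues.

*Remark.* The interior of $\mathcal K$ matters. If $A=I+X$ with $X$ an arbitrary $t\times t$ matrix, $t\geq 2$, the $t$ equations $Xe_1=0$ force $\rho\ge1$, although the trace can be decreased.

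## 4. Failure of the multiplier rule at the threshold.

We use an elementary trace bound of the kind given by Wolkowicz and Styan (1980). Liu (2026) uses a similar bound in a hardness reduction.

**LEMMA 4.1.** *A real traceless $t\times t$ matrix $B$ satisfies $\alpha(B)\ge0$ and $\operatorname{tr}B^2\le t^2\alpha(B)^2$.*

*Proof.* Let $a_l$ be the real parts of the eigenvalues, and let $\alpha=\alpha(B)$. The numbers $b_l=\alpha-a_l$ are nonnegative and sum to $t\alpha$. Hence
$$\operatorname{tr}B^2\le\sum a_l^2=\sum b_l^2-t\alpha^2\le t^2\alpha^2.\qquad\square$$

For a vector $y=(y_{ab})_{a<b}\ge0$ with $t(t-1)/2$ components, write
$$G(y)=\sum_{a<b}y_{ab}(e_ae_b^T-e_be_a^T),\qquad\sigma=\sum_{a<b}y_{ab}.\tag{4.1}$$
Note that $\|G(y)\|_2\le\sigma$ and $\|G(y)\|_F^2\le2\sigma^2$.

**THEOREM 4.2.** *Prescribe distinct numbers $\lambda_j$ of modulus one with $\operatorname{Im}\lambda_j\ge0$, and multiplicities $t_j$ not all equal to one. There is a real affine family having these nondefective active eigenvalues at $x_0=0$, and satisfying* (R), *with the following property. Under exactly $\tau$ constraints of the form $\xi_l\ge0$, the point $x_0$ is a global minimizer of $\rho$, but* (3.2) *fails.*

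*Proof.* We first construct a linear function $X$ with values in $\mathbb F^{t\times t}$, $t\ge2$. Its traceless part will range over all traceless matrices. We arrange that $\alpha(X)\ge0$ on the feasible cone, although $\operatorname{Re}\operatorname{tr}X<0$ at some feasible point.

(1) *Real case.* The variables are a traceless symmetric matrix $S$ and the vector $y\ge0$ in (4.1). Put
$$X=S+G(y)+\Big(\frac{S_{11}}{2t}+2\sigma\Big)I.$$
Since $\operatorname{tr}(S+G)^2=\|S\|_F^2-\|G\|_F^2$, Lemma 4.1 gives
$$t\,\alpha(S+G)\ge\|S\|_F-\|G\|_F.\tag{4.2}$$
Therefore $\alpha(X)\ge\|S\|_F/(2t)+\sigma\ge0$. The trace is negative when $y=0$ and $S_{11}<0$.

(2) *Complex case.* Let
$$H=\operatorname{diag}(1,-1,\dots,-1),\qquad B_0=\operatorname{diag}(t-1,-1,\dots,-1).$$
Let $\mathfrak s$ be the space of traceless $W$ with $HW$ skew-Hermitian. It has dimension $t^2-1$. Extend $B_0$ to a real basis $B_0,G_1,\dots,G_{t^2-2}$ of $i\mathfrak s$ with $\|G_l\|_2\le1$.

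The variables are $W\in\mathfrak s$, $s\in\mathbb R$, and $y_1,\dots,y_{t^2-2}\ge0$. With $G=\sum y_lG_l$ and $\sigma=\sum y_l$, put
$$X=W+sB_0+G+(s/2+2\sigma)I.$$
We claim that
$$\alpha(W+sB_0+G)\ge|s|-\sigma.\tag{4.3}$$
If $|s|\le\sigma$, this follows from tracelessness. Otherwise take $0\le c<|s|-\sigma$, and set
$$Y_\theta=sB_0-cI+\theta(W+G),\qquad 0\le\theta\le1.$$
The Hermitian part of $HY_\theta$ is $sHB_0-cH+\theta HG$. It is definite, because $HB_0\succeq I$ and $c+\sigma<|s|$.

If $Y_\theta z=i\omega z$ with $\omega$ real, then $\operatorname{Re}z^*HY_\theta z=0$, so $z=0$. No eigenvalue can therefore meet the imaginary axis as $\theta$ varies. Since $Y_0$ has a positive eigenvalue, $\alpha(Y_1)>0$. This proves (4.3).

We conclude that $\alpha(X)\ge|s|/2+\sigma\ge0$. The real part of the trace is negative when $y=0$ and $s<0$.

Now choose $j_0$ with $\tau_{j_0}=\tau$, and let $X_{j_0}$ be the appropriate function above. For $j\ne j_0$, let $X_j\in\mathbb F_j^{t_j\times t_j}$ be a matrix of independent unconstrained variables. Form $A$ as the direct sum of the blocks $\lambda_j(I+X_j)$, replacing the block $Z$ by
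$$\begin{bmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\\operatorname{Im}Z&\operatorname{Re}Z\end{bmatrix}$$
when $\lambda_j$ is nonreal. We may take $C_j=X_j$, so (R) holds. At every feasible point,
$$\rho\ge1+\alpha(X_{j_0})\ge1=\rho(0).$$
But some feasible $d$ has $g_j^Td<0$ for every $j$, which excludes (3.2). □

*Remark.* The dimension bounds in Theorems 2.3 and 2.7 cannot be lowered by one, since the proof of Theorem 3.1 would then apply to these examples.

Corollary 2.4 is also sharp for $n\ge2$. The space $M=\{S+S_{11}I/(2n)\}$, with $S$ traceless symmetric, has dimension $n(n+1)/2-1$ and is not traceless. If $A=aI+S_0+G$, with $S_0$ traceless symmetric and $G$ skew, then (4.2) gives
$$\alpha\ge a-\frac{\|S_0\|_F}{2n}-\frac{\|G\|_F}{n}\quad\text{on }A+M.$$
Thus $A+M$ contains no stable matrix for any $A$ near $I$.

## 5. The complexity of verifying optimality.

One might hope to repair (3.2) by admitting a larger class of dual matrices. To examine this possibility, consider
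$$\text{minimize }\rho\Big(I_t+\sum_{l=1}^{t^2-1}\xi_lA_l\Big)\quad\text{subject to }\xi_1,\dots,\xi_k\ge0,\tag{5.1}$$
where $I_t,A_1,\dots,A_{t^2-1}$ are rational and linearly independent. At the origin, (R) holds and the active constraint gradients are independent.

**THEOREM 5.1.**

(a) *Suppose $k<t(t-1)/2$. If $\operatorname{tr}A_l\ge0$ for $l\le k$ and $\operatorname{tr}A_l=0$ for $l>k$, then the origin solves* (5.1). *Otherwise the minimum is zero.*

(b) *For instances with $k=t(t-1)/2$, it is NP-hard to distinguish between the following cases:*

* *there is a feasible $x$ with $\rho(\theta x)=1-\theta$ for $0\le\theta\le1$;*
* *there is $c>0$ with $\rho(x)\ge1+c\|x\|$ for all feasible $x$.*

*This holds even when all numerators and denominators in the data are bounded by a polynomial in $t$.*

*Proof of* (a). Under the stated sign conditions, $\rho(x)\ge\operatorname{tr}A(x)/t\ge1$. If they fail, the set $O$ in the proof of Theorem 3.1 contains a matrix of negative trace. By Theorem 2.3, it contains a matrix whose eigenvalues all equal one negative number. Hence, for some feasible $d$, all eigenvalues of $\sum d_lA_l$ equal one negative number. Scale $d$ to make that number $-1$. □

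For (b) we reduce from ONE-IN-THREE 3SAT without negations, which is NP-complete (Schaefer (1978); Garey and Johnson (1979, problem LO4)). An instance consists of triples of distinct Boolean variables, chosen from $q$ variables. It is satisfiable if some assignment makes exactly one variable true in each triple.

For $u=(u_0,\dots,u_q)\in\mathbb R^{q+1}$, let $Y(u)$ be block diagonal with blocks
$$\begin{bmatrix}u_l&u_0\\-u_0&-u_l\end{bmatrix}\quad(1\le l\le q),\qquad[\,u_0+u_a+u_b+u_c\,]\quad\text{for each triple }\{a,b,c\}.$$
Let $\Pi$ be a $3\times3$ cyclic permutation matrix. Define $E(u)$ to be the Kronecker product of $Y(u)$ and $\Pi$, and let $t$ be its order. Since $\operatorname{tr}\Pi=\operatorname{tr}\Pi^2=0$,
$$\operatorname{tr}E(u)=\operatorname{tr}E(u)^2=0.\tag{5.2}$$

**LEMMA 5.2.** *If the instance is satisfiable, then $E(u)$ is nilpotent for some $u$ with $u_0\ne0$. If it is not, then $\alpha(E(u))\ge1/6$ whenever $\|u\|_\infty=1$.*

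*Proof.* The $2\times2$ blocks have eigenvalues $\pm\sqrt{u_l^2-u_0^2}$. Given a satisfying assignment, take $u_l=u_0$ for true variables and $u_l=-u_0$ for false ones. Every block is then nilpotent.

Conversely, suppose $\|u\|_\infty=1$ and $Y(u)$ has spectral radius less than $1/3$. Then $\big||u_l|-|u_0|\big|<1/3$. So $|u_0|>2/3$, and there are signs $s_l$ with $|u_l-s_lu_0|<1/3$. For each triple,
$$|u_0|\,|1+s_a+s_b+s_c|<4/3.$$
The even integer $1+s_a+s_b+s_c$ must vanish, so the signs give a satisfying assignment.

For an unsatisfiable instance, $Y(u)$ therefore has an eigenvalue of modulus at least $1/3$. Its products with the three cube roots of unity are eigenvalues of $E(u)$, and one of them has real part at least $1/6$. □

*Proof of Theorem* 5.1(b). We enlarge the family $E(u)$ until it satisfies (R), without introducing any false descent direction. Define
$$\mathcal P=\{S=S^T\mid\operatorname{tr}S=0,\ \operatorname{tr}(SE(u))=0\text{ for all }u\}.$$
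By (5.2), the symmetric and skew parts of $E(u)$ have equal Frobenius norms. Thus $u$ is determined by the symmetric part of $E(u)$, and $\mathcal P$ is the orthogonal complement of these parts among the traceless symmetric matrices. It follows that
$$B=E(u)+S+G(y),\qquad S\in\mathcal P,$$
parametrizes all traceless matrices bijectively when $y$ is unrestricted.

Impose only the $t(t-1)/2$ constraints $y\ge0$. With $\sigma$ as in (4.1), put
$$A(x)=I+X(x),\qquad X(x)=B+(\epsilon u_0+\sigma)I,\qquad\epsilon=10^{-8}t^{-4},$$
where $x=(u,S,y)$. This is an instance of (5.1).

The data have the required size. Indeed, $E(u)$ has zero diagonal, and at most one of $E_{ab},E_{ba}$ is nonzero. The $q+1$ equations $\operatorname{tr}(SE(u))=0$ therefore involve only off-diagonal entries of $S$, with coefficients $0,\pm1$. Each $u_l$ occurs alone as an entry of $Y(u)$, so each equation involves an entry of $S$ absent from the others. Solving for those entries gives a basis of $\mathcal P$ with entries $0,\pm1$. All entries of the $A_l$ then belong to $\{0,\pm1,\epsilon\}$.

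Suppose the instance is satisfiable. Choose $u$ as in Lemma 5.2, scaled so that $u_0=-1/\epsilon$, and take $S=0$, $y=0$. Then
$$A(\theta x)=(1-\theta)I+\theta E(u),$$
so the first case holds.

Now suppose the instance is unsatisfiable. We claim that $\alpha(X(x))>0$ for every nonzero feasible $x$. Assume to the contrary that $\alpha(X(x))\le0$. Since $\alpha(B)\ge0$,
$$\sigma\le\epsilon\|u\|_\infty,\qquad\alpha(B)\le\epsilon\|u\|_\infty.$$
If $u=0$, these inequalities give $y=0$ and then $S=0$. We may therefore normalize $\|u\|_\infty=1$.

Write $E=E(u)$ and $G=G(y)$. By (5.2) and the definition of $\mathcal P$,
$$\operatorname{tr}B^2=\|S\|_F^2-\|G\|_F^2+2\operatorname{tr}(EG).$$
The entries of $E$ have modulus at most $4$, so $|\operatorname{tr}(EG)|\le4\epsilon$. Lemma 4.1 now gives
$$\|S\|_F^2\le t^2\epsilon^2+2\epsilon^2+8\epsilon\le9\epsilon.$$
Hence
$$\|S+G\|_2\le4\sqrt\epsilon=4\cdot10^{-4}t^{-2}.\tag{5.3}$$

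Over $\mathbb C$, the matrix $E$ is unitarily similar to a direct sum of triangular blocks of order at most two, with off-diagonal entries of modulus at most $2$. Put $h=1/(24t)$. At any point $z$ at distance at least $h$ from its spectrum,
$$\|(zI-E)^{-1}\|_2\le h^{-1}+2h^{-2}\le1728\,t^2.$$
The product of this bound and (5.3) is less than one. So for $0\le\theta\le1$, the spectrum of $E+\theta(S+G)$ stays in the union of the open discs of radius $h$ about the eigenvalues of $E$.

By continuity, every connected component of this union contains an eigenvalue of $B$. Each component has diameter at most $2th=1/12$. By Lemma 5.2,
$$\alpha(B)\ge\alpha(E)-\tfrac1{12}\ge\tfrac1{12}>\epsilon,$$
a contradiction. This proves the claim.

By compactness and positive homogeneity, there is $c>0$ such that $\alpha(X(x))\ge c\|x\|$ on the feasible cone. Since $\rho(x)\ge1+\alpha(X(x))$, the second case holds. □

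**COROLLARY 5.3.** *For problem* (5.1) *with $k=t(t-1)/2$, deciding whether the origin is a first-order local minimizer is strongly coNP-hard. The same holds for local and for global minimality. Unless $\mathrm{NP}=\mathrm{coNP}$, none of these properties admits certificates verifiable in polynomial time. For $k<t(t-1)/2$, all three are decided by the signs of the traces of the $A_l$.*

*Proof.* In the first case of Theorem 5.1(b) all three properties fail, and in the second they all hold. The last assertion follows from part (a) and Theorem 3.1. □

## 6. The remaining cases.

Theorems 3.1 and 4.2 give the exact threshold for every pattern of nondefective active eigenvalues, but the hardness theorem treats only a real eigenvalue. We have not determined the complexity at $k=t^2-2$ for a nonreal one. Nor do we know whether the existence of a feasible descent direction at $k=t(t-1)/2$ is complete for the existential theory of the reals.

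Corollary 2.4 concerns real spectra. It would be interesting to find the least dimension that allows every real characteristic polynomial. Finally, when an active eigenvalue is defective, formula (3.1) is unavailable and the arguments of § 3 do not apply.

## References

A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang (2026), *Complexity of output feedback stabilization*, arXiv:2609.20636.

G. Barkai and I. Shames (2026), *On the NP-hardness of unconstrained static output feedback stabilization*, arXiv:2609.38728.

V. Blondel and J. N. Tsitsiklis (1997), *NP-hardness of some linear control design problems*, SIAM J. Control Optim., 35, pp. 2118–2127.

J. V. Burke, A. S. Lewis, and M. L. Overton (2001), *Optimal stability and eigenvalue multiplicity*, Found. Comput. Math., 1, pp. 205–225.

J. V. Burke and M. L. Overton (2001), *Variational analysis of non-Lipschitz spectral functions*, Math. Program., 90, pp. 317–351.

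M. R. Garey and D. S. Johnson (1979), *Computers and Intractability*, W. H. Freeman, San Francisco.

S. Grundel and M. L. Overton (2014), *Variational analysis of the spectral abscissa at a matrix with a nongeneric multiple eigenvalue*, Set-Valued Var. Anal., 22, pp. 19–43.

W. Helton, J. Rosenthal, and X. Wang (1997), *Matrix extensions and eigenvalue completions, the generic case*, Trans. Amer. Math. Soc., 349, pp. 3401–3408.

H. Kimura (1975), *Pole assignment by gain output feedback*, IEEE Trans. Automat. Control, 20, pp. 509–516.

Z. Liu (2026), *Computational complexity of static output feedback stabilization*, arXiv:2610.00390.

J. Löfberg (2026), *Static output-feedback stabilization is NP-hard*, arXiv:2609.16886.

M. L. Overton (1988), *On minimizing the maximum eigenvalue of a symmetric matrix*, SIAM J. Matrix Anal. Appl., 9, pp. 256–268.

M. L. Overton and R. S. Womersley (1988), *On minimizing the spectral radius of a nonsymmetric matrix function: optimality conditions and duality theory*, SIAM J. Matrix Anal. Appl., 9, pp. 473–498.

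T. J. Schaefer (1978), *The complexity of satisfiability problems*, Proc. 10th ACM Symposium on Theory of Computing, pp. 216–226.

C. de Seguins Pazzis (2013), *Large affine spaces of non-singular matrices*, Trans. Amer. Math. Soc., 365, pp. 2569–2596.

X. Wang (1992), *Pole placement by static output feedback*, J. Math. Systems Estim. Control, 2, pp. 205–218.

H. Wolkowicz and G. P. H. Styan (1980), *Bounds for eigenvalues using traces*, Linear Algebra Appl., 29, pp. 471–506.

W. M. Wonham (1967), *On pole assignment in multi-input controllable linear systems*, IEEE Trans. Automat. Control, 12, pp. 660–665.
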